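# The Oracle Complexity of Optimization over the Weakly Efficient Set of a Smooth Convex Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex cost is to be minimized over the weakly efficient set of $K\ge 2$ linear criteria on a convex body in $R^n$. We count the convex subproblems and derivative evaluations needed to reach a small tolerance $\varepsilon$ in both cost and weak efficiency. The data are normalized and have bounded derivatives up to order $r\ge 3$. The constraint Hessians are at least $1/\kappa$, where $\kappa=\infty$ is allowed. For $n\ge 2K$ and an unrestricted number of constraints, the optimal count is of order
$$\min\{\varepsilon^{-(K-1)/2},\ \kappa^{(K-1)/2}\varepsilon^{-(K-1)/r},\ \varepsilon^{-(n-1)/r}\}.$$
The lower bound holds for randomized methods. The last two rates are attained by an inner approximation made of curved patches. A single constraint forces the smaller of the first two terms when $n$ is large. Up to a polylogarithmic factor, it does so when $n$ is only doubly logarithmic in $1/\varepsilon$. Hence, without curvature, no finite order of smoothness improves the dimension-free rate of polyhedral approximation.

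**Key words:** Weakly Efficient Set, Global Optimization, Inner Approximation Method, Oracle Complexity

## 1. Introduction

Our starting point is the multiobjective program

$$(MOP)\begin{cases}\text{maximize} & \langle c^i,x\rangle,\quad i=1,\dots,K,\\ \text{subject to} & x\in X\subset R^n,\end{cases}$$

in which $X$ is a convex body described by smooth convex inequalities. Let $X_e$ be its weakly efficient set, which consists of the points of $X$ that no point of $X$ beats strictly in every criterion. Given a convex cost $f$, we study

$$(OES)\begin{cases}\text{minimize} & f(x)\\ \text{subject to} & x\in X_e.\end{cases}$$

Optimization over efficient sets goes back to Philip (1972) and Benson (1984). For polytopes, Thach et al. (1996) used duality to confine the nonconvexity of $(OES)$ to dimension $K$. Yamada et al. (2000) extended this approach to differentiable convex constraints by approximating $X$ from inside with polytopes. Their method solves a sequence of convex subproblems. They proved that it converges, but did not bound the number of subproblems. We ask how many subproblems any method needs, and whether smoothness of the constraints reduces this number.

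Two separate sources of tractability are known.

* **Low rank** (Konno et al. (1997)). The polyhedral approximations of Dudley (1974) and Bronshtein and Ivanov (1975) lead to the order $\varepsilon^{-(K-1)/2}$, whatever $n$ is. Iteration bounds of this type were proved by Ararat et al. (2024) for convex vector optimization and by Pirani (2026) for d.c. optimization.
* **Smoothness.** Global minimization of a $C^r$ function on a set of dimension $n-1$, such as the boundary of $X$, takes on the order of $\varepsilon^{-(n-1)/r}$ evaluations (Nemirovsky and Yudin (1983), Novak (1988)).

One may hope to combine them and obtain $\varepsilon^{-(K-1)/r}$. This is what the implicit function theorem suggests for well-conditioned problems, the setting of continuation methods (Hillermeier (2001)) and of the local method of Roy et al. (2023). However, a projection of a $C^\infty$ convex body need not be $C^2$ (Kiselman (1986)).

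We show that the combined rate is false in general, and we determine how curvature restores it. If the constraint Hessians are at least $1/\kappa$, the price is a factor $\sqrt\kappa$ for each of the $K-1$ degrees of freedom of the weights, until one of the two classical rates is reached. The two classical upper bounds are standard in substance, and we include their short proofs. The contributions are the bound with the sharp dependence on $\kappa$, which needs no nondegeneracy of the active constraints, and the matching lower bounds. These come from smooth convex bodies whose weakly efficient sets fold many times in the decision space.

Section 2 defines the problem class and states the results. Section 3 presents the algorithms, and Section 4 proves the lower bounds.

We write $d=K-1$ and $q=1-2/r$. The Euclidean norm is $|\cdot|$, and $B(x,\rho)$ is the closed ball with center $x$ and radius $\rho$. Derivatives are measured in the operator norm. The matrix with rows $c^i$ is $A$, the unit simplex in $R^K$ is $\Delta$, and $\mathbf 1=(1,\dots,1)$. The orthogonal projector onto $\mathbf 1^\perp\subset R^K$ is $\Pi$. For $\lambda\in R^K$, let $\sigma(\lambda)=\max_{x\in X}\langle\lambda,Ax\rangle$.

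## 2. The Problem Class and the Main Results

Fix integers $K\ge2$ and $r\ge3$ and a constant $M\ge1$. Let $\kappa\in[2,\infty]$. We consider the instances which satisfy the following assumptions.

(A1) $X=\{x\in B(0,2):p_j(x)\le0,\ j=1,\dots,t\}$ is contained in $B(0,1)$. Each $p_j$ is $C^r$ on $B(0,2)$, its derivatives of orders $0,\dots,r$ are bounded there by $M$, and $p_j(0)\le-1/M$.

(A2) $|c^i|\le1$ for all $i$, and $|A^T\lambda|\ge1/M$ for all $\lambda\in\Delta$.

(A3) $\nabla^2p_j\succeq\kappa^{-1}I$ on $B(0,2)$ for all $j$.

(B) $f$ is convex and $C^r$ on $B(0,2)$, its derivatives of orders $0,\dots,r$ are bounded there by $M$, and its only minimizer is $0$.

For $\kappa=\infty$, assumption (A3) is just convexity, and we have a quantitative $C^r$ version of the setting of Yamada et al. (2000).

For $x\in X$, the minimax theorem gives
$$\operatorname{gap}(x):=\max_{z\in X}\min_i\langle c^i,z-x\rangle=\min_{\lambda\in\Delta}\{\sigma(\lambda)-\langle\lambda,Ax\rangle\}.$$
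This function vanishes exactly on $X_e$. Let $f^*$ be the optimal value of $(OES)$. An *$\varepsilon$-solution* is a point $x\in X$ with $\operatorname{gap}(x)\le\varepsilon$ and $f(x)\le f^*+\varepsilon$.

A method knows $A$, $\varepsilon$ and the parameters of the class. It learns about $X$ and $f$ through *calls* of two kinds.

* **Subproblem.** The method chooses a closed convex function $g:R^n\times R^2\to R\cup\{+\infty\}$ which is nondecreasing in its last two arguments. It receives a minimizer of $g(x,f(x),\max_jp_j(x))$ over $X$, or the message that this function is $+\infty$ on $X$.
* **Evaluation.** The method chooses $x\in B(0,2)$. It receives the derivatives of orders $0,\dots,r-1$ of $f,p_1,\dots,p_t$ at $x$.

Both subproblems used by Yamada et al. (2000) are calls of the first kind. Computation between calls is not counted. A method may be randomized. It must return an $\varepsilon$-solution with probability at least $2/3$, on every instance and whichever minimizers it receives.

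Let $\mathcal N$ be the smallest worst-case number of calls of such a method when $t$ is unrestricted. Let $\mathcal N_1\le\mathcal N$ be the corresponding number for $t=1$. Put
$$\kappa_\varepsilon=\min\{\kappa,\varepsilon^{-q}\},\qquad\text{so that}\qquad \kappa_\varepsilon^{d/2}\varepsilon^{-d/r}=\min\{\varepsilon^{-d/2},\ \kappa^{d/2}\varepsilon^{-d/r}\}.$$

From now on, $M$ is sufficiently large in terms of $K$ and $r$, and $\varepsilon$ is sufficiently small in terms of $K$, $r$ and $M$. The positive constants $c,C$ and those implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $K,r,M$. They do not depend on $n,t,\kappa$ or $\varepsilon$.

THEOREM 2.1. *If $n\ge2K$, then*
$$\mathcal N\asymp\min\{\varepsilon^{-d/2},\ \kappa^{d/2}\varepsilon^{-d/r},\ \varepsilon^{-(n-1)/r}\}.$$
*The upper bound holds for every $n$ and is attained by a deterministic method.*

The lower bound in Theorem 2.1 uses many constraints. The next theorem describes what one constraint can force.

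THEOREM 2.2. *Let $n>K$.*

*(i) If $n\ge K\sqrt{\kappa_\varepsilon}$, then $\mathcal N_1\asymp\kappa_\varepsilon^{d/2}\varepsilon^{-d/r}$.*

*(ii) If $\kappa_\varepsilon\ge16$ and $n\ge K+d\lceil\frac r2\ln\ln\kappa_\varepsilon\rceil$, then $\mathcal N_1\gtrsim(\ln\kappa_\varepsilon)^{-C}\kappa_\varepsilon^{d/2}\varepsilon^{-d/r}$.*

*(iii) If $\kappa=\infty$ and $s=2(n-1)/(rd)$, then*
$$c^n\,\varepsilon^{-\frac d2(1-e^{-s})}\le\mathcal N_1\lesssim\varepsilon^{-\frac d2\min\{1,s\}}.$$

The ratio of the two exponents in (iii) is at least $1-1/e$. It tends to $1$ as $s\to0$ and as $s\to\infty$.

For one constraint and high accuracy, the curvature bound can be attained without higher derivatives.

THEOREM 2.3. *Let $t=1$ and $\varepsilon\le\kappa^{-2r}$. An $\varepsilon$-solution can be found with $O(\kappa^{d/2}\varepsilon^{-d/r})$ subproblems, values of $f$ and $p_1$, and gradients of $f$. All polynomial models built by this method have a number of variables bounded in terms of $K$ and $r$ alone.*

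## 3. An Inner Approximation Method Using Curved Patches

### 3.1. A PARAMETRIZATION OF THE WEAKLY EFFICIENT SET

We parametrize by the sum of the weight vector and the outcome, as in Minty (1962) and Dudley (1974). Let $\Lambda$ be $\Delta$ or its affine hull, and let $P_\Lambda$ be the metric projection onto $\Lambda$. The function $\psi(w)=\min_{\lambda\in\Lambda}\{\langle\lambda,w\rangle+\frac12|\lambda|^2\}$ is concave with gradient $P_\Lambda(-w)$. For $\zeta\in\mathbf 1^\perp$, consider the convex subproblem

$$(Q(\zeta))\begin{cases}\text{maximize} & \psi(Ax-\zeta)\\ \text{subject to} & x\in X.\end{cases}$$

A point $x\in X$ solves it if and only if
$$\lambda=P_\Lambda(\zeta-Ax)\quad\text{satisfies}\quad\langle\lambda,Ax\rangle=\sigma(\lambda).$$
We then call $(\zeta,\lambda,x)$ a *triple*.

Every $x\in X_e$ occurs in a triple. Indeed, choose $\lambda\in\Delta$ with $\langle\lambda,Ax\rangle=\sigma(\lambda)$ and put $\zeta=\Pi(Ax+\lambda)$. This works because $P_\Lambda$ is invariant under translation along $\mathbf 1$. The resulting $\zeta$ lies in the $d$-dimensional ball
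$$Z=\{\zeta\in\mathbf 1^\perp:|\zeta|\le\sqrt K+1\}.$$

LEMMA 3.1. *Let $(\zeta,\lambda,x)$ and $(\zeta',\lambda',x')$ be triples, and let $h=|\zeta-\zeta'|$. Then*

*(i) $|\lambda-\lambda'|\le h$ and $\langle\lambda,A(x-x')\rangle\le h^2/4$;*

*(ii) if $\kappa<\infty$ and $|A^T\lambda|\ge1/(2M)$, then $|x-x'|\le2M\sqrt\kappa\,h$.*

*Proof.* The numbers $\gamma=\langle\lambda,A(x-x')\rangle$ and $\gamma'=\langle\lambda',A(x'-x)\rangle$ are nonnegative. Since $P_\Lambda$ is firmly nonexpansive,
$$0\le\gamma+\gamma'=\langle\lambda-\lambda',A(x-x')\rangle\le h|\lambda-\lambda'|-|\lambda-\lambda'|^2.$$
This gives (i).

Let $z=(x+x')/2$. By (A3), $p_j(z)\le-|x-x'|^2/(8\kappa)$ for all $j$. Hence $X$ contains $B(z,\rho)$, where $\rho=|x-x'|^2/(8\kappa M)\le1$. It follows that
$$\sigma(\lambda)\ge\langle\lambda,Az\rangle+\rho|A^T\lambda|\ge\sigma(\lambda)-\gamma/2+\rho/(2M).$$
Thus $|x-x'|^2\le8M^2\kappa\gamma\le2M^2\kappa h^2$. □

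### 3.2. THE RELAXED PROBLEM

A *model of accuracy $\alpha$* consists of finitely many compact sets $D_k\subset B(0,2)$ and polynomials $f_k,p_{jk}$ with two properties.

(M1) On $D_k$, we have $|f_k-f|\le\alpha$ and $|p_{jk}-p_j|\le\alpha$ for all $j$.

(M2) For each $x\in X_e$ there are $k$ and $x'\in D_k$ such that $Ax'=Ax$, $f(x')\le f(x)+\alpha$, and $p_j(x')\le\alpha$ for all $j$.

Define the patches $P_k=\{x\in D_k:p_{jk}(x)\le2\alpha\text{ for all }j\}$, and put
$$\theta=\frac1{1+3M\alpha},\qquad S=\theta\operatorname{co}\bigcup_kP_k.$$
The following is the relaxed problem of Yamada et al. (2000), with $S$ in place of a polytope and with the data replaced by the model:

$$(R)\begin{cases}\text{minimize} & f_k(x)\ \text{ over } k \text{ and } x\in P_k\\ \text{subject to} & \max_{z\in S}\min_i\langle c^i,z-x\rangle\le0.\end{cases}$$

Solving it requires no calls.

LEMMA 3.2. *We have $S\subset X$. Problem $(R)$ has an optimal solution $\bar x$, and $\theta\bar x$ is a $6M^2\alpha$-solution of $(OES)$.*

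*Proof.* If $x\in P_k$, then $p_j(x)\le3\alpha$, and therefore $p_j(\theta x)\le3\theta\alpha-(1-\theta)/M=0$. Hence $S\subset X$.

Let $x\in X_e$ and take $x'$ from (M2). Then $x'\in P_k$. Since $Ax'=Ax$ and $S\subset X$, the point $x'$ is feasible for $(R)$. This has two consequences. First, $AS\supset\theta AX_e$. Second, the feasible set of $(R)$ is nonempty and compact, and its optimal value is at most $f^*+2\alpha$.

Put $\hat x=\theta\bar x\in X$. We have $|\bar x-\hat x|=3M\alpha|\hat x|\le3M\alpha$. Thus
$$f(\hat x)\le f(\bar x)+3M^2\alpha\le f^*+3\alpha+3M^2\alpha.$$
By the minimax theorem, some $\lambda\in\Delta$ satisfies $\langle\lambda,A\bar x\rangle\ge\max_{z\in S}\langle\lambda,Az\rangle$. The value $\sigma(\lambda)\in[0,1]$ is attained on $X_e$, so the right side is at least $\theta\sigma(\lambda)\ge\sigma(\lambda)-3M\alpha$. Hence $\operatorname{gap}(\hat x)\le6M\alpha$. □

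### 3.3. THE ALGORITHM

In this subsection $\Lambda=\Delta$.

ALGORITHM PATCH-$(OES)$

**Initialization.** Define $\delta$ by $6M^3\delta^r=\varepsilon$. Go to Step 1, 2 or 3 according to whether the first, second or third term in Theorem 2.1 is the smallest. In a tie, take the earliest.

**Step 1.** For each $\zeta$ in a $2\sqrt\varepsilon$-net of $Z$, compute a triple $(\zeta,\lambda^\zeta,x^\zeta)$. Then minimize $f(x)$ subject to $x\in X$ and $\langle\lambda^\zeta,A(x^\zeta-x)\rangle\le\varepsilon$. Return the cheapest of these minimizers and stop.

**Step 2.** For each $\zeta$ in a $\delta/(2M\sqrt\kappa)$-net of $Z$, solve $(Q(\zeta))$. Call the solutions $z^k$ and go to Step 4.

**Step 3.** Project each point of a $\delta$-net of the sphere $\{|x|=2\}$ onto $X$. Call the projections $z^k$.

**Step 4.** Make an evaluation at each $z^k$. Let $D_k=B(z^k,\delta)$, and let $f_k,p_{jk}$ be the Taylor polynomials of degree $r-1$ at $z^k$. Solve $(R)$ with $\alpha=M\delta^r$ and return $\theta\bar x$.

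*Proof of the upper bound in Theorem 2.1.* Every point feasible for a minimization in Step 1 has gap at most $\varepsilon$. By Lemma 3.1 (i), every point of $X_e$ is feasible for one of these minimizations. So Step 1 returns an $\varepsilon$-solution after $O(\varepsilon^{-d/2})$ calls.

After Step 2, the balls $D_k$ cover $X_e$ by (A2) and Lemma 3.1 (ii). Their number is $O(\kappa^{d/2}\delta^{-d})$.

After Step 3, they cover $\operatorname{bd}X$, because the projection is nonexpansive and maps the sphere onto $\operatorname{bd}X$. By (A2), $X_e\subset\operatorname{bd}X$. Step 3 is used only if $n-1<rd/2$. The number of balls is therefore $O(\delta^{-(n-1)})$, with a constant depending only on $K$ and $r$.

In both cases (M2) holds with $x'=x$, and (M1) is Taylor's theorem. Lemma 3.2 completes the proof. □

REMARK 3.1. Steps 2 to 4 do not use the convexity of $f$. The second and third bounds therefore also hold for nonconvex costs with the same derivative bounds.

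### 3.4. A FIRST-ORDER VERSION

To avoid derivative tensors in $n$ variables, we place each patch in a small subspace spanned by computed vectors. This is the reduced basis idea (Fink and Rheinboldt (1983)).

*Proof of Theorem 2.3.* Write $p=p_1$ and let $\Lambda$ be the affine hull of $\Delta$. Put $\delta=c_0\varepsilon^{1/r}$ and $h=\delta/\sqrt\kappa$. The constant $c_0\le1$ is chosen at the end, and the other constants do not depend on it. By hypothesis, $\delta\le\kappa^{-2}$.

*The model.* Cover $Z$ by $O(h^{-d})$ cubes of side $h$ in $\mathbf 1^\perp$. In each cube take a scaled copy of a fixed set of nodes which is unisolvent for polynomials of degree $r-2$. Solve $(Q(\zeta))$ at these nodes, obtaining points $x^1,\dots,x^\ell$. Associate with the cube
$$V=\operatorname{span}\{c^1,\dots,c^K,\ x^1,\dots,x^\ell,\ \nabla f(x^1),\dots,\nabla f(x^\ell)\},\qquad D=V\cap B(x^1,2M\sqrt d\,\delta).$$
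The dimension of $V$ is bounded in terms of $K$ and $r$. Hence $O(1)$ values of $f$ and $p$ on $D$ give interpolating polynomials of degree $r-1$ with error $O(\delta^r)$. This proves (M1) with $\alpha=O(\delta^r)$.

To prove (M2), let $x^*\in X_e$. Choose a triple $(\zeta^*,\lambda^*,x^*)$ with $\zeta^*\in Z$ and $\lambda^*\in\Delta$, and a cube containing $\zeta^*$.

*Smoothness of the solution on this cube.* By Lemma 3.1 (i), every triple with $\zeta$ near the cube satisfies $1/(2M)\le|A^T\lambda|\le2$. By Lemma 3.1 (ii), the solution $x(\zeta)$ is unique there and is $2M\sqrt\kappa$-Lipschitz. The Kuhn–Tucker conditions give $p(x)=0$ and $A^T\lambda=\mu\nabla p(x)$ with $\mu>0$.

Convexity and (A1) give $1/M\le|\nabla p(x)|\le M$. So $\mu=|A^T\lambda|/|\nabla p(x)|$ is of order $1$ and is $O(\sqrt\kappa)$-Lipschitz in $\zeta$. Since $\lambda=\mathbf 1/K+\zeta-\Pi Ax$, the pair $w=(x,\mu)$ satisfies
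$$E(w):=\big(\mu\nabla p(x)+A^T\Pi Ax,\ p(x)\big)=\big(A^T(\mathbf 1/K+\zeta),\ 0\big).\tag{1}$$

The derivative of $E$ maps $(\xi,\nu)$ to $(W\xi+\nu\nabla p,\langle\nabla p,\xi\rangle)$. Here $W=\mu\nabla^2p+A^T\Pi A$ satisfies $c\kappa^{-1}I\preceq W\preceq CI$. Suppose that the image of $(\xi,\nu)$ has norm at most $1$. Then the component of $\xi$ along $\nabla p$ is $O(1)$. Taking the inner product of the first block with the orthogonal component of $\xi$ shows that this component is $O(\kappa)$. The first block then gives $|\nu|\lesssim\kappa$. Thus $\|DE^{-1}\|\lesssim\kappa$, and $w(\zeta)$ is $C^{r-1}$ by the inverse function theorem.

We claim that
$$\|D^kw\|\lesssim\kappa^{(3k-2)/2},\qquad 1\le k\le r-1.\tag{2}$$
The case $k=1$ was shown above. For $k\ge2$, differentiate (1) $k$ times. This expresses $DE\cdot D^kw$ as a sum of terms $D^jE[D^{k_1}w,\dots,D^{k_j}w]$ with $j\ge2$ and $k_1+\dots+k_j=k$. By induction, each term is $O(\kappa^{(3k-2j)/2})$. Multiplication by $DE^{-1}$ proves (2).

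*Verification of (M2).* By (2), the derivatives of order $r-1$ of $x(\zeta)$ and of $\nabla f(x(\zeta))$ are $O(\kappa^{(3r-5)/2})$. The interpolants of these two maps take values in $V$, and their errors are at most a constant times
$$\kappa^{(3r-5)/2}h^{r-1}=\kappa^{r-2}\delta^{r-1}\le\delta^{r/2}.$$
So both $x^*$ and $\nabla f(x^*)$ lie within $O(\delta^{r/2})$ of $V$.

Let $x'$ be the orthogonal projection of $x^*$ onto $V$. Then $Ax'=Ax^*$. Also $x'\in D$, because $|x'-x^1|\le|x^*-x^1|$. The vector $x'-x^*$ is orthogonal to $V$ and has length $O(\delta^{r/2})$. Since $\nabla p(x^*)$ is a multiple of $A^T\lambda^*\in V$, we get
$$\langle\nabla p(x^*),x'-x^*\rangle=0,\qquad\langle\nabla f(x^*),x'-x^*\rangle=O(\delta^r).$$
Taylor's theorem gives $p(x')=O(\delta^r)$ and $f(x')=f(x^*)+O(\delta^r)$.

We thus have a model of accuracy $C\delta^r$. Choose $c_0$ so that $6M^2Cc_0^r\le1$, and apply Lemma 3.2. □

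## 4. Lower Bounds

### 4.1. HIDING A DENT IN THE FEASIBLE SET

Write $x=(y,u)\in R^K\times R^{n-K}$. In all instances below,
$$Ax=y,\qquad f(x)=|y|^2+\varepsilon|u|^2.$$
These choices satisfy (A2) and (B). Let $\Sigma=\{y\in R^K:|y|=1/4\}$.

Let $\varphi(x)=(1-4|x|^2)_+^{r+1}$. Choose $b\in(0,1]$, depending only on $r$, such that the derivatives of $b\varphi$ of orders $0,\dots,r$ are bounded by $1$. In this section, $\delta$ and $\eta$ are defined by
$$b\delta^r=(5+\sqrt K)\varepsilon,\qquad\eta=\max\{\kappa^{-1},\delta^{r-2}\}.$$
Then $\eta\le1/2$, $\delta\asymp\varepsilon^{1/r}$ and $c\kappa_\varepsilon\le\eta^{-1}\le\kappa_\varepsilon$.

The next lemma adapts the hidden bump argument of Nemirovsky and Yudin (1983). Its marked points must be separated in the decision space, but their outcomes may be very close.

LEMMA 4.1. *Suppose that $p_1,\dots,p_t$ satisfy (A1) with $M-1$ in place of $M$, and that $\nabla^2p_j\succeq2\eta I$. Let $U:\Sigma\to R^{n-K}$ satisfy $(y,U(y))\in X$ for all $y\in\Sigma$. Suppose that there are $N$ marked points $x^\nu=(y^\nu,U(y^\nu))$, with $y^\nu\in\Sigma$, such that*

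*(a) their mutual distances, and all coordinates of every $y^\nu$, are at least $\delta$;*

*(b) for each $\nu$, some constraint $p$ satisfies $p(x^\nu)=0$ and $\nabla p(x^\nu)=(2y^\nu,0)$.*

*Then every method for the instances with $t$ constraints needs at least $N/3$ calls.*

*Proof.* Let $X^\nu\subset X$ be obtained by replacing the constraint $p$ in (b) by
$$p^\nu(x)=p(x)+b\delta^r\varphi((x-x^\nu)/\delta).$$
The change is confined to the open ball $O_\nu$ of radius $\delta/2$ about $x^\nu$. These balls are disjoint and do not contain $0$. Each derivative changes by at most $1$, and the Hessian changes by at most $\delta^{r-2}\le\eta$. So the new instance belongs to the class.

*The two instances have no common $\varepsilon$-solution.* The set $AX$ contains the ball bounded by $\Sigma$. An $\varepsilon$-solution for $X$ therefore has $|y|\ge1/4-\sqrt K\varepsilon$, and hence
$$f\ge1/16-\sqrt K\varepsilon/2.\tag{3}$$

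On $X^\nu$, convexity gives $0\ge p^\nu(x)\ge b\delta^r+2\langle y^\nu,y-y^\nu\rangle$. So the largest $s$ with $sy^\nu\in AX^\nu$ satisfies $0<s\le1-8b\delta^r$. Let $w\in\Sigma$ be an outer normal to $AX^\nu$ at $sy^\nu$. On $AX^\nu$ we have $\langle w,y\rangle\le s/16<|w|^2$, so $w\notin AX^\nu$.

It follows that $(w,U(w))\in X\setminus X^\nu\subset O_\nu$. By (a), all coordinates of $w$ are positive. Consequently, every point of $X^\nu$ with outcome $sy^\nu$ is weakly efficient. Its cost is at most $s^2/16+\varepsilon$. Thus every $\varepsilon$-solution for $X^\nu$ has
$$f\le1/16-b\delta^r/2+2\varepsilon=1/16-(1+\sqrt K)\varepsilon/2,$$
which is incompatible with (3).

*Counting the calls.* Fix the answers to all calls for $X$. For $X^\nu$, give the same answer whenever it is valid. An evaluation outside $O_\nu$ is unchanged. A minimizer outside $O_\nu$ remains a minimizer, because the feasible set has shrunk and the objective has increased only inside $O_\nu$. A subproblem with value $+\infty$ keeps that value.

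So the runs on $X$ and $X^\nu$, with the same random choices, coincide unless a point evaluated or returned in the run on $X$ lies in $O_\nu$. When they coincide, at least one of them fails. Hence the run on $X$ touches each $O_\nu$ with probability at least $1/3$. One call touches at most one ball, and summing over $\nu$ proves the lemma. □

In each construction we fix $a$ with $\delta\le a\le1/(10\sqrt d)$. A marked outcome is specified by $\bar y=(y_1,\dots,y_d)\in[a,2a]^d$, with $y_K=(1/16-|\bar y|^2)^{1/2}\ge0.15$. The condition on the coordinates in (a) then holds.

To keep $X$ bounded we use
$$H(x)=(2|x|^2-1/2)_+^{r+1}.$$
This function is convex and $C^r$. It vanishes for $|x|\le1/2$ and exceeds $1$ for $|x|\ge1$. Its derivatives on $B(0,2)$ are bounded independently of $n$.

The simplest application is $p=|x|^2-1/16$ and $U=0$, with a grid of spacing $\delta$ for $\bar y$. It gives
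$$\mathcal N_1\gtrsim\delta^{-d}.\tag{4}$$

### 4.2. AN UNRESTRICTED NUMBER OF CONSTRAINTS

*Proof of the lower bound in Theorem 2.1.* Let $m=\min\{n-K,rK\}$, so that $m>d$. Put $a=1/(10m)$ and $\omega=\eta^{-1/2}$. For $l=1,\dots,m$, choose $\alpha_l\in[0,1]^d$ and $\beta_l\in[0,1]$ uniformly and independently, and define
$$U_l(y)=a\operatorname{dist}(\omega\langle\alpha_l,\bar y\rangle+\beta_l,\ \mathbb Z).$$
Any remaining coordinates of $U$ are zero. Then $|U|\le1/20$, and $U$ is $\omega/10$-Lipschitz.

Let $\bar y$ run over a grid of spacing $\delta/\omega$ in $[a,2a]^d$. There are $G\asymp(\omega/\delta)^d$ grid points. Call two of them adjacent if the corresponding points $(y,U(y))$ are less than $\delta$ apart.

Consider two grid points with $\bar y-\bar y'=(\delta/\omega)k$, where $k\in\mathbb Z^d\setminus\{0\}$. Adjacency requires $|k|<\omega$. For each $l$, it also requires that the sum or the difference of the two arguments of $\operatorname{dist}(\cdot,\mathbb Z)$ be within $\delta/a$ of an integer. The sum is uniform modulo $1$, so its event has probability $O(\delta)$. The difference equals $\delta\langle\alpha_l,k\rangle$. Conditionally on all but one coordinate of $\alpha_l$, it is uniform on an interval of length $\delta\|k\|_\infty$. Its event therefore has probability $O(\delta+1/|k|)$.

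Since $m>d$, the expected degree of each grid point is at most
$$C\sum_{0<|k|<\omega}(\delta^m+|k|^{-m})\lesssim\omega^d\delta^m+1.$$
Fix a realization whose average degree obeys this bound. By Turán's theorem, there are
$$N\gtrsim\frac{G}{1+\omega^d\delta^m}\gtrsim\min\{\eta^{-d/2}\delta^{-d},\ \delta^{-d-m}\}\tag{5}$$
pairwise nonadjacent points. Mark them, and define one constraint for each:
$$p_\nu(y,u)=|y|^2-\tfrac1{16}-\tfrac12|y-y^\nu|^2+\eta|u-U(y^\nu)|^2+H(x).$$

The Hessian of $p_\nu$ is at least $2\eta I$, its derivatives are $O(1)$, and $p_\nu(0)\le-1/16$. Since $p_\nu\ge H-1/8$, we have $X\subset B(0,1)$. The Lipschitz bound on $U$ gives $p_\nu(y,U(y))\le0$ for all $y\in\Sigma$. Condition (b) holds with $p=p_\nu$. So Lemma 4.1 applies.

If $m=n-K$, the second term in (5) is $\delta^{-(n-1)}$. If $m=rK$, the first term is the smaller one, because $\eta^{-d/2}\le\delta^{-(r-2)d/2}\le\delta^{-m}$. In both cases we obtain the asserted bound. □

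### 4.3. ONE CONSTRAINT IN HIGH DIMENSION

Here the folding is produced by a quartic polynomial.

*Proof of Theorem 2.2 (i).* Only the lower bound remains to be proved. By (4), we may assume that $\rho:=\sqrt{320\eta}\le1$. Put $a=1/(10\sqrt K)$ and $J=\lceil1/\rho\rceil$.

Regard $\mathbb C^{J+1}$ as a real space. For $s\in[-2,2]$, $w\in\mathbb C^{J+1}$ and $j=0,\dots,J$, let
$$z_j(s)=s-j\rho+\mathrm i\rho,\qquad W_j(s)=\frac{a\rho}{z_j(s)},\qquad F(s,w)=\sum_{j=0}^J|z_j(s)w_j-a\rho|^2.$$
Thus $F\ge0$, and $F$ vanishes on the curve $w=W(s)$. Comparison of a sum with an integral gives $|W(s)|^2\le(1+\pi)a^2$.

Write $z\xi$ for the coordinatewise product. For $|w|\le2$, the second derivative of $F$ in a direction $(\alpha,\xi)$ is
$$\begin{aligned}2|z\xi+\alpha w|^2+4\alpha\operatorname{Re}\langle z(w-W),\xi\rangle&\ge|z\xi|^2-2\alpha^2|w|^2-4|\alpha|\,|w-W|\,|z\xi|\\&\ge|z\xi|^2-8\alpha^2-12|\alpha|\,|z\xi|\\&\ge\tfrac12\rho^2|\xi|^2-80\alpha^2.\end{aligned}\tag{6}$$

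Since $J+1\le3/\rho$ and $\kappa_\varepsilon\ge\eta^{-1}\ge320$, we have $K+2d(J+1)\le K\sqrt{\kappa_\varepsilon}\le n$. We may therefore write $u=(w^1,\dots,w^d,u')$ with $w^i\in\mathbb C^{J+1}$. Define
$$p(x)=|y|^2-\tfrac1{16}+\tfrac1{80}\sum_{i=1}^dF(y_i,w^i)+|u'|^2+H(x),\qquad U(y)=(W(y_1),\dots,W(y_d),0).$$

By (6), $\nabla^2p\succeq2\eta I$. Moreover, $p(0)\le-1/32$ and $X\subset B(0,1)$. The function $F$ is the squared norm of a quadratic map whose value and derivatives are $O(1)$ on the domain, since $|z_j|\le5$ and $\rho^2(J+1)\le3$. Hence the derivatives of $p$ are $O(1)$.

For $y\in\Sigma$, the point $(y,U(y))$ has norm less than $1/2$. All the nonnegative terms of $p$ after $|y|^2-1/16$ vanish there, and so do their gradients. This gives $(y,U(y))\in X$ and condition (b).

Finally, let $s,s'\in[a,2a]$ and choose $j$ with $|s-j\rho|\le\rho$. Then
$$|W_j(s)-W_j(s')|=\frac{a\rho|s-s'|}{|z_j(s)||z_j(s')|}\ge\frac{a|s-s'|}{2(2\rho+|s-s'|)}\ge\frac a6\min\Big\{1,\frac{|s-s'|}{\rho}\Big\}.$$
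As $\delta\le a/6$, a grid of spacing $6\rho\delta/a$ for $\bar y$ gives $\delta$-separated marked points. Their number is of order $(\rho\delta)^{-d}\asymp\kappa_\varepsilon^{d/2}\varepsilon^{-d/r}$. Apply Lemma 4.1. □

### 4.4. ONE CONSTRAINT IN LOW DIMENSION

We now let each variable oscillate as a function of the preceding one, so that the numbers of folds multiply. A similar chain appears in Nesterov's nonconvex Chebyshev–Rosenbrock function (see Gürbüzbalaban and Overton (2012)). Our weights and frequencies are chosen so that the constraint is convex and has bounded derivatives.

LEMMA 4.2. *Let $L_1,\dots,L_d\ge0$ be integers with $n':=K+\sum_iL_i\le n$, and let $\beta=\frac12\sum_i(1-q^{L_i})$. Then*
$$\mathcal N_1\ge c^{n'}\kappa_\varepsilon^{\beta}\varepsilon^{-d/r}.$$

*Proof.* Put
$$a=\frac1{10\sqrt{n'}},\qquad\tau=8\cdot288^{n'}a^{2-r}\eta.$$
Then $\tau\le C^{n'}\eta$. If $\tau>1$, then $\kappa_\varepsilon\le C^{n'}$ and the claim follows from (4). So assume $\tau\le1$. This implies $\delta^{r-2}\le\eta\le a^{r-2}$, and hence $\delta\le a$.

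*One link.* Fix a smooth odd function $\chi$ such that $\chi(w)=w$ on $[-1,1]$, $\chi$ is constant on $[4,\infty)$, $0\le\chi'\le1$ and $|\chi''|\le1/2$. For $\omega\ge1$, let
$$T_\omega(v,w)=w^2-2\chi(w)\sin\omega v+\sin^2\omega v.$$
Since $|\chi(w)|\le|w|$, we have $T_\omega\ge0$, with equality when $w=\sin\omega v$. Direct differentiation gives
$$\partial_{ww}T_\omega\ge1,\qquad|\partial_{vw}T_\omega|\le2\omega,\qquad\partial_{vv}T_\omega\ge-10\omega^2.$$
The second derivative of $T_\omega$ in a direction $(\alpha,\xi)$ is therefore at least
$$\tfrac12\xi^2-18\omega^2\alpha^2.\tag{7}$$

*One chain.* For a length $L\le n'$ and $j=0,\dots,L$, put
$$\tau_j=\tau^{\,q^{L-j}},\qquad e_j=288^{-j}\tau_j,\qquad\omega_j=2\tau_j^{-1/r}.$$
Since $\tau_j^q=\tau_{j-1}$, we have $e_j\omega_j^2=e_{j-1}/72$. With $v_0=s/a-1$ and $v_j=w_j/a$, define
$$F_L(s,w)=a^r\sum_{j=1}^Le_jT_{\omega_j}(v_{j-1},v_j),\qquad(s,w)\in R\times R^L.$$
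By (7), its second derivative in a direction $(\xi_0,\dots,\xi_L)$ is at least
$$a^{r-2}\sum_{j=1}^L\Big(\frac{e_j}2\xi_j^2-\frac{e_{j-1}}4\xi_{j-1}^2\Big)\ \ge\ 2\eta\sum_{j=1}^L\xi_j^2-\xi_0^2.\tag{8}$$
Here we used $e_0\le1$ and $a^{r-2}e_j/4\ge2\eta$.

For $k\le r$, we have $a^{r-k}e_j\omega_j^k\le2^r288^{-j}$. The derivatives of orders $0,\dots,r$ of the $j$th summand are thus $O(288^{-j})$ on the ball of radius $2$. Hence those of $F_L$ are $O(1)$, uniformly in $L$.

Let $W^L(s)\in[-a,a]^L$ be the vector $w$ determined by $v_j=\sin\omega_jv_{j-1}$ for $j=1,\dots,L$. Then $F_L(s,W^L(s))=0$.

*Separated points on one chain.* Choose $v_L\in[0,1]\cap(\delta/a)\mathbb Z$, and choose integers $k_1,\dots,k_L\ge0$ with $2\pi k_j+\pi/2\le\omega_j$. Working backwards, set
$$v_{j-1}=\frac{2\pi k_j+\arcsin v_j}{\omega_j}\in[0,1].$$
This produces a point $(s,W^L(s))$ with $s\in[a,2a]$. There are at least $a/\delta$ choices of $v_L$ and at least $\omega_j/8$ choices of $k_j$. The total number of choices is at least
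$$\frac a\delta\,4^{-L}\,\tau^{-(1-q^L)/2}.\tag{9}$$

Two choices with different $v_L$ give points at least $\delta$ apart. If two choices differ in $k_j$, their values of $v_{j-1}$ differ by at least $3\pi/(2\omega_j)\ge\tau^{1/r}$. The distance between the points is then at least
$$a\tau^{1/r}\ge a(a^{2-r}\delta^{r-2})^{1/r}=a^{2/r}\delta^{1-2/r}\ge\delta.$$

*The instance.* Write $u=(w^1,\dots,w^d,u')$ with $w^i\in R^{L_i}$, and put
$$p(x)=|y|^2-\tfrac1{16}+\sum_{i=1}^dF_{L_i}(y_i,w^i)+|u'|^2+H(x),\qquad U(y)=(W^{L_1}(y_1),\dots,W^{L_d}(y_d),0).$$
By (8), $\nabla^2p\succeq2\eta I$. The derivatives of $p$ are $O(1)$, we have $X\subset B(0,1)$, and $p(0)\le-1/16+da^r\le-1/32$. Since $|U|\le1/10$, the inclusion $(y,U(y))\in X$ and condition (b) follow as in Subsection 4.3.

Mark all combinations of the points found on the $d$ chains. By (9), their number is at least $c^{n'}\eta^{-\beta}\delta^{-d}$. Lemma 4.1 finishes the proof. □

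*Proof of Theorem 2.2 (ii) and (iii).* For (ii), take every $L_i$ equal to $L=\lceil\frac r2\ln\ln\kappa_\varepsilon\rceil$. Then $q^L\le e^{-2L/r}\le1/\ln\kappa_\varepsilon$, so $\kappa_\varepsilon^\beta\ge e^{-d/2}\kappa_\varepsilon^{d/2}$. Also $c^{n'}\gtrsim(\ln\kappa_\varepsilon)^{-C}$. Lemma 4.2 gives the result.

For (iii), the upper bound is contained in Theorem 2.1. Since $\kappa_\varepsilon=\varepsilon^{-q}$, Lemma 4.2 gives the exponent
$$\frac dr+q\beta=\frac12\sum_{i=1}^d(1-q^{L_i+1}).$$
Write $(n-1)/d=k+\phi$, with $k$ an integer and $0\le\phi<1$. Take $L_i=k$ for $\phi d$ indices and $L_i=k-1$ for the others. Then $n'=n$, and the exponent equals
$$\frac d2\Big(1-q^k\Big(1-\frac{2\phi}r\Big)\Big)\ge\frac d2\big(1-e^{-2(k+\phi)/r}\big)=\frac d2(1-e^{-s}).\qquad\square$$

## 5. Conclusion

For the class of Section 2 with $n\ge2K$, we have determined the number of calls needed for problem $(OES)$ up to constant factors. When $n$ is large, the polyhedral rate $\varepsilon^{-(K-1)/2}$ can be improved exactly when $\kappa$ is of smaller order than $\varepsilon^{-(1-2/r)}$. In that range, inner approximation by curved patches is optimal. The obstruction lies in the decision space: in Subsections 4.3 and 4.4 the undented outcome set is a Euclidean ball, while the weakly efficient set above it is folded many times.

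Two limitations remain. We count calls and do not bound the arithmetic needed to solve problem $(R)$. For a single constraint in a fixed dimension with $\kappa=\infty$, Theorem 2.2 (iii) determines the exponent only within a factor $1-1/e$.

## References

1. Ararat, Ç., Ulus, F. and Umer, M. (2024), Convergence analysis of a norm minimization-based convex vector optimization algorithm, *SIAM Journal on Optimization* 34(3): 2700–2728.
2. Benson, H.P. (1984), Optimization over the efficient set, *Journal of Mathematical Analysis and Applications* 98: 562–580.
3. Bronshtein, E.M. and Ivanov, L.D. (1975), The approximation of convex sets by polyhedra, *Siberian Mathematical Journal* 16: 852–853.
4. Dudley, R.M. (1974), Metric entropy of some classes of sets with differentiable boundaries, *Journal of Approximation Theory* 10: 227–236.
5. Fink, J.P. and Rheinboldt, W.C. (1983), On the error behavior of the reduced basis technique for nonlinear finite element approximations, *Zeitschrift für Angewandte Mathematik und Mechanik* 63: 21–28.
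6. Gürbüzbalaban, M. and Overton, M.L. (2012), On Nesterov's nonsmooth Chebyshev–Rosenbrock functions, *Nonlinear Analysis* 75: 1282–1289.
7. Hillermeier, C. (2001), *Nonlinear Multiobjective Optimization: A Generalized Homotopy Approach*, Birkhäuser, Basel.
8. Kiselman, C.O. (1986), How smooth is the shadow of a smooth convex body?, *Journal of the London Mathematical Society* (2) 33: 101–109.
9. Konno, H., Thach, P.T. and Tuy, H. (1997), *Optimization on Low Rank Nonconvex Structures*, Kluwer Academic Publishers, Dordrecht.
10. Minty, G.J. (1962), Monotone (nonlinear) operators in Hilbert space, *Duke Mathematical Journal* 29: 341–346.
11. Nemirovsky, A.S. and Yudin, D.B. (1983), *Problem Complexity and Method Efficiency in Optimization*, John Wiley, New York.
12. Novak, E. (1988), *Deterministic and Stochastic Error Bounds in Numerical Analysis*, Lecture Notes in Mathematics 1349, Springer-Verlag, Berlin.
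13. Philip, J. (1972), Algorithms for the vector maximization problem, *Mathematical Programming* 2: 207–229.
14. Pirani, F.M. (2026), DC decompositions and cutting-plane approximation: geometry and complexity, arXiv:2609.28319.
15. Roy, A., So, G. and Ma, Y.-A. (2023), Optimization on Pareto sets: on a theory of multi-objective optimization, arXiv:2308.02145.
16. Thach, P.T., Konno, H. and Yokota, D. (1996), Dual approach to minimization on the set of Pareto-optimal solutions, *Journal of Optimization Theory and Applications* 88: 689–707.
17. Yamada, S., Tanino, T. and Inuiguchi, M. (2000), An inner approximation method for optimization over the weakly efficient set, *Journal of Global Optimization* 16: 197–217.
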